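# Hard-Label Self-Training Converges to the Cost-Sensitive Bayes Classifier for Overlapping Classes with a One-Dimensional Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-sensitive self-training uses unlabeled data to optimize non-decomposable metrics such as worst-case recall. The choice of metric matters most when classes overlap, but existing guarantees for unrestricted models then stop short of the optimum. We prove that the optimum is reached when the input consists of a one-dimensional Gaussian-mixture signal and an independent strongly log-concave nuisance, and the augmentation is a diffusion. This includes any two isotropic Gaussian classes of equal variance, under variance-preserving Gaussian noise. Start from any measurable pseudo labeler that is positively correlated with the signal. After one strongly augmented round, hard-label self-training with unrestricted students and coverage bounded away from 0 and 1 converges geometrically to the optimal classifier of that coverage. The rate is dimension-free and stable under inexact training. For two classes, we also show that the limit uniquely minimizes the consistency regularizer among classifiers with the same coverage that are no worse than chance. This settles the isoperimetric conjecture for mixtures of two Gaussians of equal variance.

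## 1 Introduction

Self-training methods such as FixMatch [3] label unlabeled inputs with the current model, then train the model to reproduce these labels on augmented inputs. Rangwani et al. [1] adapted this procedure to non-decomposable metrics. Their Cost-Sensitive Self-Training (CSST) adjusts a gain matrix during training, for example to raise the lowest class recall or to meet a coverage constraint.

They observe that the gain matrix can be irrelevant when classes have disjoint supports, so the theory must allow overlap. Extending Wei et al. [2], they prove under an expansion assumption with factor $\gamma>3$ that a minimizer $\widehat F$ of a population objective satisfies

$$\mathrm{Err}_w(\widehat F)\le \tfrac{2}{\gamma-1}\mathrm{Err}_w(F_{\rm pl})+\tfrac{\gamma+1}{\gamma-1}\mathrm{Err}_w(F^*)+\tfrac{4\gamma}{\gamma-1}R(F^*).$$

Here $\mathrm{Err}_w$ is a weighted error, $F_{\rm pl}$ the pseudo labeler, $R$ the consistency regularizer, and $F^*$ the best classifier with small $R$.

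With overlapping classes, the last two terms keep this bound strictly above the optimum. The bound also concerns a global minimizer rather than the training iteration. Known proofs that the iteration reaches a Bayes classifier use linear students [5, 6, 7], so the shape of the answer is built into the model. We therefore ask: *can hard pseudo labels and augmentation lead an unrestricted model to the exact optimum of a non-decomposable metric?*

We answer yes when the label depends on one latent coordinate (Assumption 1). This model is narrower than expansion, but it allows arbitrary overlap, imbalance and dimension.

In summary: **a)** for two classes, we identify the minimizers of the consistency regularizer at every coverage, which proves the two-Gaussian isoperimetric conjecture [8, 9] (Sec. 3.2). **b)** We prove that hard-label self-training, after one strongly augmented round, converges to the optimum from every pseudo labeler positively correlated with the signal (Sec. 3.3). **c)** For Gaussian classes with general means, we show that minimizing consistency need not be exactly optimal, but loses only a factor $1+o(1)$ at large separation (Sec. 4).

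## 2 Preliminaries

### 2.1 Metrics and Gain Matrices

Let $(X,Y)$ take values in $\mathbb R^d\times\{0,1\}$, with class distributions $P_k$, priors $\pi_k>0$ and input distribution $P$. A classifier is a Borel map $F:\mathbb R^d\to\{0,1\}$. Its recalls are $\mathrm{rec}_k(F)=P_k(F=k)$, and its coverage is $P(F=1)$.

Call a metric *monotone* if it is a nondecreasing Lipschitz function of the two recalls. For fixed priors, examples include worst-case recall, mean recall, Q-mean, $F_1$ and mean IoU.

Suppose a gain matrix $\mathbf G$ rewards correct predictions, so that $G_{00}>G_{01}$ and $G_{11}>G_{10}$. The cost-sensitive prediction then thresholds the estimated probability of class 1. Updating the gain matrix moves this threshold.

### 2.2 Consistency Regularizer

For $r>0$, the regularizer of [1, 2] for Euclidean balls is

$$R_r(F)=P\big(\exists x':\ |x'-X|<r,\ F(x')\ne F(X)\big).$$

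Let $R_0(F)$ be the perimeter of $\{F=1\}$ weighted by the density of $P$. This is the infinitesimal version of $R_r/(2r)$. The weighted regularizer of [1] with diagonal weights is obtained by changing the priors.

### 2.3 Self-Training Rounds

Let $Z$ be a random augmentation of $X$, and set $F_0=F_{\rm pl}$. A round takes $F_t$ to $F_{t+1}$ in two steps.

1. Fit a student $\hat g_t:\mathbb R^d\to[0,1]$ to the pairs $(Z,F_t(X))$. We assume that its population cross-entropy is within $\delta\ge0$ of the minimum over all measurable functions.
2. Choose a threshold $\tau_t$ and set $F_{t+1}(x)=\mathbf 1\{\hat g_t(x)>\tau_t\}$, breaking ties arbitrarily.

Write $v_t$ for the coverage of $F_t$. The thresholds may be chosen by any rule, including adaptive multiplier updates, provided that

$$v_{\min}\le v_t\le1-v_{\min}\qquad(t\ge1)$$

for a fixed $v_{\min}>0$.

## 3 Exact Optimality for a One-Dimensional Signal

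### 3.1 Data and Augmentation

**Assumption 1.** In some orthonormal coordinates, $X=(S,N)\in\mathbb R\times\mathbb R^{d-1}$, where:

- $S=M+W$, with $M$ bounded and non-constant, and $W$ an independent standard normal;
- $N$ is independent of $(M,W,Y)$ and has law $\omega\propto e^{-V}$, with $V$ smooth and $\nabla^2V\succeq I$.

For $\theta\in(0,1)$, put $\sigma=\sqrt{1-\theta^2}$. The *augmentation with parameter $\theta$* is

$$Z=(\theta S+\sigma W',\,N').$$

Here $W'$ is a fresh standard normal, and $N'$ is obtained by independently running the diffusion with generator $\Delta-\nabla V\cdot\nabla$ from $N$ for time $\log(1/\theta)$. This diffusion preserves $\omega$. Smaller $\theta$ means stronger augmentation.

The main example is $P_k=\mathcal N(\mu_k,I)$ with $\mu_0\ne\mu_1$, after centering the data. The augmentation is then $x\mapsto\theta x+\mathcal N(0,\sigma^2I)$, which needs no knowledge of the signal direction.

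Let $H_v=\mathbf 1\{S>s_v\}$, with $s_v$ chosen to give coverage $v$. If $\Pr(Y=1\mid S)$ is nondecreasing, the Neyman–Pearson lemma shows that $H_v$ maximizes both recalls among classifiers of coverage $v$. It is therefore optimal at that coverage for every monotone metric.

### 3.2 Minimizers of the Consistency Regularizer

Put $y(F)=\mathrm{rec}_0(F)+\mathrm{rec}_1(F)-1$. Thus $y(F)\ge0$ means that $F$ is no worse than chance.

**Theorem 1.** *Let $P_k=\mathcal N(m_k,1)\otimes\omega$, with $m_0<m_1$ and $\omega$ as in Assumption 1. Fix $r\ge0$ and $v\in(0,1)$.*

*(a) There is $c>0$, independent of $d$ and $V$, such that every $F$ with coverage $v$ and $y(F)\ge0$ satisfies*

$$R_r(F)-R_r(H_v)\ \ge\ c\,\big(y(H_v)-y(F)\big).$$

*The right side is positive unless $F=H_v$ almost everywhere.*

*(b) Among all classifiers of coverage $v$, the minimum of $R_r$ is attained. Every minimizer equals $H_v$ or $1-H_{1-v}$ almost everywhere.*

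**Remark.** For $r=0$ and Gaussian $\omega$, part (b) says that the isoperimetric regions of a mixture of two isotropic Gaussians of equal variance are half-spaces orthogonal to the line through the means. This holds for all weights, volumes and dimensions. No low-density region between the classes is needed: the mixture may be unimodal.

### 3.3 Convergence of Self-Training

For $h:\mathbb R^{d-1}\to\mathbb R$, write $F_h(s,n)=\mathbf 1\{s>h(n)\}$. The following is our main result.

**Theorem 2.** *Suppose Assumption 1 holds. Fix $\theta\in(0,1)$ and $v_{\min}>0$, and run the rounds of Sec. 2.3. In each case below, there are $\lambda\in(0,1)$ and $a,C>0$ such that*

$$P(F_t\ne H_{v_t})\le C(\lambda^t+\delta^a)\qquad\text{for all }t\ge1.\tag{1}$$

*(a) The pseudo labeler is any classifier with $\mathrm{Cov}(F_{\rm pl}(X),S)\ge\beta>0$. The first round uses a suitable parameter $\theta_0>0$, and later rounds use $\theta$.*

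*(b) All rounds use $\theta$. The pseudo labeler has coverage in $[v_{\min},1-v_{\min}]$ and satisfies $P(F_{\rm pl}\ne F_h)\le\varepsilon_0$ for some $L$-Lipschitz $h$, where $\varepsilon_0>0$ is a suitable constant.*

*The constants $\lambda,a,C,\theta_0,\varepsilon_0$ depend only on $\theta$, $v_{\min}$, the law of $M$, and $\beta$ or $L$. They do not depend on $d$ or $V$.*

**Corollary 3.** *In the setting of Theorem 2, suppose $\Pr(Y=1\mid S)$ is nondecreasing. For every monotone metric $\psi$,*

$$\psi(F_t)\ \ge\ \max_{F:\ P(F=1)=v_t}\psi(F)-C'(\lambda^t+\delta^a),$$

*where $C'$ depends in addition on the priors and the Lipschitz constant of $\psi$.*

*Proof.* The maximum is attained by $H_{v_t}$, and $|\mathrm{rec}_k(F_t)-\mathrm{rec}_k(H_{v_t})|\le P(F_t\ne H_{v_t})/\pi_k$. ∎

**Remark.** With exact students, the excess loss tends to zero. Neither the pseudo labeler's error nor the Bayes error leaves a residual term. The bound holds for every admissible last threshold, so one run serves all monotone metrics whose optimal coverage lies in the allowed range. Only that scalar has to be tuned.

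Some condition on the pseudo labeler is necessary: if it depends only on $N$, so does the exact student. The condition in (a) is weak. For two Gaussian classes at distance $D$, every linear classifier better than chance has positive covariance with $S$. For an arbitrary classifier, Cauchy–Schwarz gives

$$\mathrm{Cov}(F_{\rm pl},S)\ge\pi_0\pi_1D-\sqrt{(1+\pi_0\pi_1D^2)\Pr(F_{\rm pl}\ne Y)}.$$

The proof rests on two effects. First, a round flattens a Lipschitz decision boundary, because the student responds slightly more strongly to the signal coordinate than to any nuisance coordinate. Second, an arbitrary set of errors of mass $\varepsilon$ becomes a small Lipschitz perturbation of the boundary, plus a remainder of mass $O(\varepsilon^{1+\alpha})$.

## 4 Gaussian Classes with General Means

Now let $P_k=\mathcal N(\mu_k,I)$ for $k\in[K]$, $K\ge2$, with minimum distance $D$ between means. Fix positive weights $w_k$ summing to one, and put

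$$P_w=\sum_kw_kP_k,\qquad \mathrm{Err}_w(F)=\sum_kw_kP_k(F\ne k).$$

Let $F^*$ minimize $\mathrm{Err}_w$. Let $R_0(F)$ be half the sum of the $P_w$-weighted perimeters of the cells $\{F=j\}$.

**Proposition 4.**

*(a) If $K=3$ and the means form a nondegenerate triangle that is not equilateral, then $F^*$ does not minimize $R_0$ among classifiers with the same $P_w$-coverages.*

*(b) For every $\xi>0$ there is $C$ such that the following holds when $D^2\ge C\log(1/w_{\min})$. The classifier $F^*$ gives each class $P_w$-coverage at least $w_{\min}/2$. Every $F$ that meets this constraint and has $R_0(F)\le R_0(F^*)$ satisfies, after permuting its labels,*

$$\mathrm{Err}_w(F)\le(1+\xi)\,\mathrm{Err}_w(F^*).$$

Thus the exactness in Theorem 1 does not extend to general multiclass geometry, although it survives asymptotically.

## 5 Related Work

**Self-training under expansion.** The analyses in [1, 2, 19] allow unrestricted classifiers and more general data than we do. They bound the error of a global minimizer, with residual terms that are positive for overlapping Gaussian classes.

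**Self-training dynamics.** Kumar et al. [7] and Frei et al. [5] prove convergence to the Bayes classifier for linear students in symmetric mixtures, starting from sufficiently small error. Frei et al. also give sample and iteration bounds, and cover non-Gaussian spherical classes. Chen et al. [6] show that linear self-training discards Gaussian spurious features, and our signal–nuisance model follows theirs. Theorem 2 treats unrestricted students, imbalanced classes, changing costs and arbitrary measurable pseudo labelers.

**Isoperimetry of mixtures.** The half-space conjecture goes back to Cañete et al. [8, Question 6]. Berry et al. [9] proved the balanced two-component case on the line and studied the planar case. Liehr [10] determined the Cheeger sets of two-component mixtures. He also solved the isoperimetric problem among sets containing at least half of one component and at most half of the other. His argument combines Gaussian isoperimetry with the Neyman–Pearson bound, as Dobriban et al. [11] do for robust classification. We use the same two tools and add a concavity argument that covers all sets.

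**Threshold dynamics.** A self-training round resembles the Merriman–Bence–Osher scheme [15], whose volume-constrained version has been used for semi-supervised learning [16]. Passing from an almost flat boundary to a Lipschitz one is a strategy from regularity theory [17]. Our weighted seminorm follows Hairer and Mattingly's proof of Harris' theorem [18].

## 6 Conclusion

For a one-dimensional Gaussian-mixture signal with strongly log-concave nuisance, hard-label self-training reaches the optimal classifier at any coverage bounded away from 0 and 1. After one strongly augmented round, positive initial correlation is enough, however much the classes overlap. For two classes as in Theorem 1, the limit also minimizes the consistency regularizer among classifiers with that coverage that are no worse than chance. Describing the limit of the iteration for a multidimensional signal remains open.

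# Appendix

## A Limitations

We analyze self-training without confidence filtering or a supervised loss term. The student's excess loss $\delta$ is an assumption, and we do not bound the data or computation needed to achieve it. The constants in Theorem 2 are dimension-free but not explicit. For non-Gaussian nuisance, the augmentation must be the diffusion specified in Sec. 3.1.

## B Proof of Theorem 1

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $z=\Phi^{-1}(p)$, define

$$J_0(p)=\varphi(z),\qquad J_r(p)=\Phi(z+r)-\Phi(z-r)\quad(r>0).$$

Their derivatives in $p$ are $-z$ and $-2e^{-r^2/2}\sinh(rz)$, so both functions are strictly concave.

Each $P_k$ has a potential with Hessian at least $I$. By the Bakry–Ledoux inequality [12], a Borel set $E$ has $P_k$-perimeter at least $J_0(P_k(E))$, and its open $r$-neighborhood satisfies

$$P_k(E^r)\ge\Phi\big(\Phi^{-1}(P_k(E))+r\big).$$

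Take $E=\{F=1\}$. For $r>0$, the inconsistent inputs form the set $E^r\cap(E^c)^r$. These two neighborhoods cover $\mathbb R^d$, so the $P_k$-measure of their intersection is

$$P_k(E^r)+P_k((E^c)^r)-1\ge J_r(P_k(E)).$$

For every $r\ge0$, equality holds when $F=H_v$.

At coverage $v$ we have $P_1(E)=v+\pi_0y(F)$ and $P_0(E)=v-\pi_1y(F)$. Hence

$$R_r(F)\ge\Psi(y(F)),\qquad \Psi(y):=\pi_1J_r(v+\pi_0y)+\pi_0J_r(v-\pi_1y),$$

with equality for $H_v$. The function $\Psi$ is strictly concave and $\Psi'(0)=0$.

Put $y^*=y(H_v)>0$. The likelihood ratio is strictly increasing in $S$. By the Neyman–Pearson lemma, $y(F)\le y^*$, with equality only if $F=H_v$ almost everywhere. For $0\le y\le y^*$, concavity gives

$$\Psi(y)-\Psi(y^*)\ge\frac{\Psi(0)-\Psi(y^*)}{y^*}\,(y^*-y).$$

The coefficient is positive and does not depend on $d$ or $V$. This proves (a).

If $y(F)<0$, apply (a) to $1-F$, which has coverage $1-v$ and the same regularizer. The two cases together prove (b). ∎

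The same argument applies to the strictly concave function $p\mapsto\Phi(\Phi^{-1}(p)+r)$, so the least expanding sets are also among these half-spaces. In particular, the single-Gaussian expansion formula quoted for mixtures in [1, App. C.1] holds for each component, but fails for a two-component mixture with distinct means.

## C Proof of Theorem 2

Throughout, $c,C>0$ may change between lines and depend only on the parameters listed in the theorem. Let $|M|\le B$, let $\nu$ be the law of $M$, and let $p$ be the density of $S$. Note that $p\le1/\sqrt{2\pi}$.

### C.1 The Exact Student

Let $Q$ be the Markov operator of the nuisance augmentation. It is reversible for $\omega$ and has a smooth transition density. Since $\nabla^2V\succeq I$, it satisfies the following standard inequalities [13, Secs. 3.2, 4.7, 4.8, 5.2, 5.7]:

- **(F1)** $|\nabla Qf|\le\theta\,Q|\nabla f|$ for Lipschitz $f$.
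- **(F2)** The variance of a Lipschitz $f$, under $\omega$ or under any $Q(n,\cdot)$, is at most $\mathrm{Lip}(f)^2$.
- **(F3)** $|\nabla Qf|^2\le(\theta/\sigma)^2Q(f^2)$ for bounded $f$.
- **(F4)** $\|Qf\|_{L^2(\omega)}\le\|f\|_{L^{1+\theta^2}(\omega)}$.

The exact student for pseudo labels $F$ is $\Pi F$, where $\Pi f(z)=\mathbb E[f(X)\mid Z=z]$. Given $Z=(s,n)$, the variables $S$ and $N$ are independent. By reversibility, $N$ has law $Q(n,\cdot)$. The signal has density

$$q_s(y)\propto p(y)\exp\!\Big(\frac{\theta sy}{\sigma^2}-\frac{\theta^2y^2}{2\sigma^2}\Big).\tag{2}$$

Conditioning also on $M$ shows that $q_s$ is the density of

$$\theta s+\sigma^2M_s+\sigma W,\qquad \Pr(M_s\in dm)\propto e^{\theta sm-\theta^2m^2/2}\,\nu(dm),\tag{3}$$

with $M_s$ and $W$ independent. We need three consequences.

**Signal response.** Let $T(s,y)=\int_y^\infty q_s$. Differentiating the representation (3) gives

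$$\partial_sT=\theta q_s(y)+e(s,y),\qquad e(s,y)=\theta\,\mathrm{Cov}\Big(M_s,\ \Phi\Big(\frac{\theta s+\sigma^2M_s-y}{\sigma}\Big)\Big).\tag{4}$$

The function $e$ is continuous. It is strictly positive because $M_s$ is non-constant and $\Phi$ is strictly increasing.

**Smoothing.** By (2), $\partial_s\Pi f=(\theta/\sigma^2)\,\mathrm{Cov}(f(X),S\mid Z)$. By (3), $\mathrm{Var}(S\mid Z)\le1+B^2$. Use Cauchy–Schwarz for this derivative and (F3) for the others. For bounded $f$ we obtain

$$|\nabla\Pi f|\le C\sqrt{\Pi(f^2)}.\tag{5}$$

**Training error.** Pinsker's inequality gives $\mathbb E(\hat g-\Pi F)^2(Z)\le\delta/2$. The density of $X$ relative to that of $Z$ is at most $e^{2B|s|+B^2/2}$. Hence Cauchy–Schwarz gives

$$\mathbb E|\hat g-\Pi F|(X)\le C\sqrt\delta,\tag{6}$$

where this $C$ depends only on $B$.

### C.2 Proof of Theorem 2 Assuming a Lemma

Fix $L$. Let $\mathcal H$ be the set of $h$ such that $\mathrm{Lip}(h)\le L+1$ and $F_h$ has coverage in $[v_{\min}/2,\,1-v_{\min}/2]$. For a constant $A\ge1$, define

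$$\|h\|_*=\operatorname*{ess\,sup}_n\frac{|\nabla h(n)|}{A+|h(n)|}.$$

**Lemma 5 (one round).** *There are $A,C_0\ge1$ and $\lambda_0,\alpha,\bar\varepsilon\in(0,1)$ with the following property. Suppose $h\in\mathcal H$, $P(F\ne F_h)\le\varepsilon$, $0<\varepsilon\le\bar\varepsilon$ and $\delta^{1/4}\le\bar\varepsilon$. If one round takes $F$ to $F^+$, then there is a Lipschitz $h^+$ such that*

$$\begin{aligned}
P(F^+\ne F_{h^+})&\le C_0(\varepsilon^{1+\alpha}+\delta^{1/4}),\\
\mathrm{Lip}(h^+)&\le\mathrm{Lip}(h)+C_0\varepsilon^\alpha,\\
\|h^+\|_*&\le\lambda_0\|h\|_*+C_0\varepsilon^\alpha.
\end{aligned}$$

In both parts of the theorem we may assume that $\delta$ is below a small constant, since otherwise (1) holds after enlarging $C$.

*Proof of part (b).* Let $t_\delta=\lceil\log(1/\delta)\rceil$, with $t_\delta=\infty$ if $\delta=0$. Define $\varepsilon_{t+1}=\varepsilon_t/2+C_0\delta^{1/4}$, so that

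$$\varepsilon_t\le2^{-t}\varepsilon_0+2C_0\delta^{1/4}.$$

For small enough $\varepsilon_0$ and $\delta$,

$$\varepsilon_t\le\min(\bar\varepsilon,v_{\min}/2),\qquad C_0\varepsilon_t^\alpha\le\tfrac12,\qquad C_0\sum_{t<2t_\delta}\varepsilon_t^\alpha\le1.$$

Induction with Lemma 5 now gives $h_t\in\mathcal H$ with $P(F_t\ne F_{h_t})\le\varepsilon_t$ for $t\le2t_\delta$. Fix $\lambda$ with $\max(\lambda_0,2^{-\alpha})<\lambda<1$. The last inequality of the lemma yields

$$\|h_t\|_*\le C(\lambda^t+\delta^{\alpha/4}).$$

Let $\ell(n)=\Pr(S>h_t(n))$ and $v'=\mathbb E\ell(N)$. Then $|v'-v_t|\le\varepsilon_t$, and

$$\mathrm{Lip}(\ell)\le\|h_t\|_*\sup_y p(y)(A+|y|)\le C\|h_t\|_*.$$

For each $n$, the positive regions of $F_{h_t}$ and $H_{v'}$ are nested half-lines. By (F2),

$$P(F_{h_t}\ne H_{v'})=\mathbb E|\ell(N)-v'|\le C\|h_t\|_*.$$

Since $P(H_{v'}\ne H_{v_t})=|v'-v_t|$, we conclude that

$$P(F_t\ne H_{v_t})\le2\varepsilon_t+C\|h_t\|_*\le C(\lambda^t+\delta^{\alpha/4})\qquad(t\le2t_\delta).$$

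This finishes the proof if $\delta=0$. Otherwise put $a=\min(\alpha/4,\log(1/\lambda))$. For $t_\delta\le t\le2t_\delta$, the bound is at most $C\delta^a$, which is below $\varepsilon_0$ for small $\delta$. Each $H_v$ is an $F_h$ with constant $h$. We may therefore restart the argument at times $t_\delta,2t_\delta,\dots$, obtaining the bound $C\delta^a$ at all later times. ∎

*Proof of part (a).* Take $L=2/\beta$ and the corresponding $\varepsilon_0$ from part (b). It suffices to show that $F_1$ meets the hypothesis of (b). Here $Q$ and $\Pi$ refer to the first round, with parameter $\theta_0\le1/2$. Define

$$f(n)=\mathbb EF_{\rm pl}(S,n),\qquad\chi(n)=\mathbb E[(S-\mathbb ES)F_{\rm pl}(S,n)].$$

Then $0\le f\le1$, $|\chi|\le C$, and $\beta':=\mathbb E\chi(N)\ge\beta$.

Choose $R$ with $\Pr(|S|>R)\le\varepsilon_0/3$. Since $S$ has all exponential moments, Taylor expansion of (2) gives, uniformly for $|s|\le R$,

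$$\int\big|q_s(y)-p(y)\big(1+\theta_0s(y-\mathbb ES)\big)\big|\,dy\le C\theta_0^2.$$

Thus $\Pi F_{\rm pl}=Qf+\theta_0s\,Q\chi+O(\theta_0^2)$ for $|s|\le R$. By (F3), $\mathrm{Lip}(Qf)\le2\theta_0$ and $\mathrm{Lip}(Q\chi)\le C\theta_0$. By (F2), $\mathbb E|Q\chi(N)-\beta'|\le C\theta_0$. Combining these estimates with (6),

$$\mathbb E\Big[\big|\hat g_0(X)-Qf(N)-\theta_0\beta'S\big|\,\mathbf 1\{|S|\le R\}\Big]\le C(\theta_0^2+\sqrt\delta).$$

The function $h=(\tau_0-Qf)/(\theta_0\beta')$ is $L$-Lipschitz. If $F_1(X)\ne F_h(X)$, then $|S|>R$, or $|S-h(N)|\le\varepsilon_0/3$, or the error inside the last expectation is at least $\theta_0\beta\varepsilon_0/3$. Therefore

$$P(F_1\ne F_h)\le\frac{2\varepsilon_0}3+\frac{3C(\theta_0^2+\sqrt\delta)}{\theta_0\beta\varepsilon_0}.$$

Choosing first $\theta_0$ and then $\delta$ small makes this at most $\varepsilon_0$. ∎

### C.3 Proof of Lemma 5

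For $h\in\mathcal H$, write

$$g_h(s,n)=\Pi F_h(s,n)=\mathbb E\,T(s,h(N_n)),\qquad N_n\sim Q(n,\cdot).$$

This function is continuously differentiable. For each $n$ it increases strictly from 0 to 1 in $s$. The first auxiliary lemma shows that its level sets are flatter than $h$.

**Lemma 6.** *There are $\kappa,c_1>0$, $A\ge1$ and $\lambda_0<1$ such that every $h\in\mathcal H$ has the following properties.*

*(i) $P(3\kappa\le g_h\le1-3\kappa)\ge1-v_{\min}/2$.*

*(ii) Wherever $\kappa\le g_h(s,n)\le1-\kappa$,*

$$\partial_sg_h\ge c_1,\qquad\frac{|\nabla_ng_h|}{\partial_sg_h}\le\min\big\{\mathrm{Lip}(h),\ \lambda_0\|h\|_*(A+|s|)\big\}.$$

*Proof.* (i) By (F2), $\mathrm{Var}\,h(N)\le(L+1)^2$. The probability $\Pr(S>h(N))$ is bounded away from 0 and 1, so Chebyshev's inequality gives $|\mathbb Eh(N)|\le C$. Hence $\mathbb EQ(h^2)(N)=\mathbb Eh(N)^2\le C$.

By Markov's inequality, outside a set of $P$-measure $v_{\min}/2$ we have $|s|\le C$ and $\Pr(|h(N_n)|\le C)\ge1/2$. On compact sets, $T$ is bounded away from 0 and 1. This proves (i) and fixes $\kappa$.

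(ii) Fix such a point $(s,n)$, and put $\eta=h(N_n)$. By (3),

$$g_h=\Pr(\sigma^2M_s+\sigma W>\eta-\theta s).$$

The variable $\sigma^2M_s+\sigma W$ has second moment at most $B^2+1$, and $\mathrm{Var}\,\eta\le(L+1)^2$. Since $g_h\in[\kappa,1-\kappa]$, Chebyshev's inequality gives $|\mathbb E\eta-\theta s|\le C$. Hence, for a constant $C_1$,

$$\Pr(|\eta-\theta s|\le C_1)\ge\tfrac12.\tag{7}$$

By (3), uniformly in $s$, the density $q_s(y)$ is bounded below on $|y-\theta s|\le C_1$, and $(1+|y-\theta s|)q_s(y)$ is bounded above everywhere. With $\bar q=\mathbb Eq_s(\eta)$, it follows that

$$c\le\bar q\le C,\qquad\mathbb E[q_s(\eta)|\eta|]\le\bar q\,(\theta|s|+C_2).\tag{8}$$

By (4) and (7),

$$\partial_sg_h\ge\theta\bar q+\tfrac12\min_{|y-\theta s|\le C_1}e(s,y)\ge\theta\bar q\,(1+\rho(s)),$$

where $\rho$ is positive, continuous, and independent of $h$ and $n$. In particular, $\partial_sg_h\ge c_1$. On the other hand, (F1) gives

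$$|\nabla_ng_h|\le\theta\,\mathbb E\big[q_s(\eta)\,|\nabla h(N_n)|\big].$$

The ratio of the two derivatives is therefore at most $\mathrm{Lip}(h)$. By (8), it is also at most

$$\|h\|_*(A+|s|)\cdot\frac{A+\theta|s|+C_2}{(A+|s|)(1+\rho(s))}.$$

It remains to choose $A$ so that the last fraction is uniformly below one. Put

$$R=\frac{2C_2}{1-\theta},\qquad\rho_0=\min_{|s|\le R}\rho(s),\qquad A=\max(1,2C_2/\rho_0).$$

For $|s|\le R$, the fraction is at most $(1+\rho_0/2)/(1+\rho_0)$. For $|s|\ge R$, we have $\theta|s|+C_2\le\frac{1+\theta}2|s|$, so it is at most $(A+\frac{1+\theta}2R)/(A+R)$. Let $\lambda_0$ be the larger of these two numbers. ∎

The second auxiliary lemma handles an arbitrary set of wrong pseudo labels.

**Lemma 7.** *There is $\alpha\in(0,1)$ such that, for all sufficiently small $\varepsilon>0$, the following holds. If $P(F\ne F_h)\le\varepsilon$, then there is $\tilde u:\mathbb R^d\to\mathbb R$ with*

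$$|\tilde u|\le\varepsilon^{2\alpha},\qquad\mathrm{Lip}(\tilde u)\le C\varepsilon^\alpha,\qquad P(\Pi F\ne g_h+\tilde u)\le C\varepsilon^{1+\alpha}.$$

*Proof.* Let $E=\{F\ne F_h\}$, $b=\Pi\mathbf 1_E$, $u=\Pi(F-F_h)$ and $\xi=\varepsilon^\alpha$. Define $\Omega=\{b\le\xi^2\}$.

*The complement of $\Omega$ is small.* Let $\Gamma=\mathcal N(0,1)\otimes\omega$ and $Uf(s,n)=\mathbb Ef(\theta s+\sigma W,N_n)$. This is the diffusion operator for the potential $s^2/2+V(n)$, so (F4) holds for $U$ and $\Gamma$.

The likelihood ratio of $\mathcal N(\sigma^2m,\sigma^2)$ to $\mathcal N(0,\sigma^2)$ has second moment at most $e^{B^2}$ when $|m|\le B$. By (3) and Cauchy–Schwarz, $b\le C\sqrt{U\mathbf 1_E}$. Markov's inequality and (F4) then give

$$\Gamma(\Omega^c)\le C\xi^{-8}\|U\mathbf 1_E\|_{L^2(\Gamma)}^2\le C\xi^{-8}\,\Gamma(E)^{2/(1+\theta^2)}.$$

The density $dP/d\Gamma$ lies between $e^{-B|s|-B^2/2}$ and $e^{B|s|}$, so all its positive and negative moments are finite. For any fixed $k>1$, Hölder's inequality gives $P(\cdot)\le C\,\Gamma(\cdot)^{1/k}$ and $\Gamma(\cdot)\le CP(\cdot)^{1/k}$. Consequently,

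$$P(\Omega^c)\le C\varepsilon^{\frac{2}{k^2(1+\theta^2)}-\frac{8\alpha}{k}}.$$

Since $\theta<1$, we can choose $k$ close to 1 and $\alpha$ small so that the exponent is at least $1+\alpha$.

*The function $u$ is Lipschitz on $\Omega$.* We have $|u|\le b$. By (5), $|\nabla u|\le C\sqrt b$, and $\sqrt b$ is $C$-Lipschitz. Take $z,z'\in\Omega$.

- If $|z-z'|\le\xi$, then $\sqrt b\le C\xi$ on the segment between them. Hence $|u(z)-u(z')|\le C\xi|z-z'|$.
- If $|z-z'|>\xi$, then $|u(z)-u(z')|\le2\xi^2\le2\xi|z-z'|$.

By McShane's extension theorem, $u|_\Omega$ extends to $\mathbb R^d$ with the same Lipschitz constant. Truncating the extension to $[-\xi^2,\xi^2]$ gives $\tilde u$. ∎

*Proof of Lemma 5.* Put $\tilde g=g_h+\tilde u$, $\xi=\varepsilon^\alpha$ and $\zeta=\delta^{1/4}$. By (6) and Lemma 7,

$$P(|\hat g-\tilde g|>\zeta)\le C(\varepsilon^{1+\alpha}+\zeta).\tag{9}$$

Choose $\bar\varepsilon$ so small that this probability is less than $v_{\min}/2$, that $\xi^2+\zeta<\kappa$, and that $\mathrm{Lip}(\tilde u)\le c_1/2$.

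By Lemma 6(i), $\hat g\in[2\kappa,1-2\kappa]$ with probability greater than $1-v_{\min}$. The coverage condition on $F^+$ therefore forces its threshold $\tau$ to lie in $[2\kappa,1-2\kappa]$.

Fix $n$. The values of $s$ with $\kappa\le g_h\le1-\kappa$ form an interval, on which $\tilde g$ increases with slope at least $c_1/2$. To the left of this interval $\tilde g<\tau-\zeta$, and to the right $\tilde g>\tau+\zeta$. Hence $\tilde g(\cdot,n)$ crosses $\tau$ at a unique point $h^+(n)$, and $\{\tilde g>\tau\}=\{F_{h^+}=1\}$. Since $\tilde g$ is continuous and the crossing is strict, $h^+$ is continuous.

The set $\{s:|\tilde g(s,n)-\tau|\le\zeta\}$ has length at most $4\zeta/c_1$. Outside these sets and the event in (9), $F^+$ agrees with $F_{h^+}$. Since $p$ is bounded, the first inequality of the lemma follows.

Finally, compare the identity $\tilde g(h^+(n),n)=\tau$ at $n$ and at $n'\to n$. Expand $g_h$ to first order, and use the Lipschitz bound on $\tilde u$. This gives

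$$\limsup_{n'\to n}\frac{|h^+(n')-h^+(n)|}{|n'-n|}\le\frac{|\nabla_ng_h|+\mathrm{Lip}(\tilde u)}{\partial_sg_h-\mathrm{Lip}(\tilde u)}\le\frac{|\nabla_ng_h|}{\partial_sg_h}+C\xi,$$

with derivatives evaluated at $(h^+(n),n)$. The last step uses $\partial_sg_h\ge c_1$ and $|\nabla_ng_h|/\partial_sg_h\le L+1$.

This estimate holds at every $n$. The first ratio bound in Lemma 6(ii) gives $\mathrm{Lip}(h^+)\le\mathrm{Lip}(h)+C\xi$. The second, with $s=h^+(n)$ and $A\ge1$, gives $\|h^+\|_*\le\lambda_0\|h\|_*+C\xi$. ∎

## D Proof of Proposition 4

*(a)* The three interfaces of $F^*$ meet along an affine subspace of codimension two. Their unit normals are $(\mu_i-\mu_j)/|\mu_i-\mu_j|$, taken cyclically. A partition that minimizes perimeter under measure constraints, for a smooth positive density, has angles of $120^\circ$ at such a junction (see [14]). These normals would therefore sum to zero. Up to scaling, the only linear relation among the edge vectors of a nondegenerate triangle is that their sum vanishes. All three edges would thus have the same length, a contradiction.

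*(b)* Here $o(1)$ refers to $\log(1/w_{\min})/D^2\to0$, uniformly in the other parameters. In this limit $D\to\infty$ and $K\le1/w_{\min}=e^{o(D^2)}$.

Let $f_k$ be the density of $w_kP_k$, and let $D_{ij}=|\mu_i-\mu_j|$. The hyperplane $\{f_i=f_j\}$ lies at distance

$$t_{ij}=\frac{D_{ij}}2+\frac{\log(w_i/w_j)}{D_{ij}}=(\tfrac12+o(1))D_{ij}$$

from $\mu_i$. Define

$$A_{ij}=w_i\varphi(t_{ij})+w_j\varphi(t_{ji}),\qquad B_{ij}=w_i\Phi(-t_{ij})+w_j\Phi(-t_{ji}).$$

Thus $A_{ij}$ is the integral of $f_i+f_j$ over that hyperplane, and $B_{ij}=\int\min(f_i,f_j)$. Mills' ratio gives

$$A_{ij}=(\tfrac12+o(1))D_{ij}B_{ij}=e^{-(1/8+o(1))D_{ij}^2}.$$

For distinct $i,j,k$, completing the square shows that $(f_if_jf_k)^{1/3}$ is at most $e^{-D^2/6}$ times a standard Gaussian density centered at the centroid of the three means. This also bounds $\min(f_i,f_j,f_k)$, which equals $f_k$ on the interface between cells $i$ and $j$ of $F^*$. Together with Bonferroni's inequalities, this yields

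$$R_0(F^*)\le\sum_{i<j}A_{ij}+K^3e^{-D^2/6},\qquad 0\le\sum_{i<j}B_{ij}-\mathrm{Err}_w(F^*)\le K^3e^{-D^2/6}.$$

Relative to a closest pair, the remainder terms are negligible. So is the total contribution of pairs with $D_{ij}>(1+\xi')D$, for any fixed $\xi'>0$. Hence

$$R_0(F^*)\le(\tfrac12+o(1))D\,\mathrm{Err}_w(F^*)=e^{-(1/8+o(1))D^2}.\tag{10}$$

In particular, the coverage of class $j$ under $F^*$ is at least $w_j-\mathrm{Err}_w(F^*)\ge w_{\min}/2$.

Now let $F$ be as in the statement, and put $c_{kj}=P_k(F=j)$. The total interface area of a partition is at least the perimeter of any one cell. Gaussian isoperimetry therefore gives $w_k\varphi(\Phi^{-1}(c_{kj}))\le R_0(F)$. By (10),

$$|\Phi^{-1}(c_{kj})|\ge(\tfrac12-o(1))D.$$

So each $c_{kj}$ is at distance less than $w_{\min}/2$ from 0 or 1. The coverage constraint puts an entry near 1 in every column, and a row can hold at most one such entry. After permuting labels, these entries lie on the diagonal. Using $\varphi(t)\ge t\,\Phi(-t)$ for $t>0$,

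$$R_0(F)\ge\sum_kw_k\varphi(\Phi^{-1}(c_{kk}))\ge(\tfrac12-o(1))D\,\mathrm{Err}_w(F).$$

Comparison with (10) completes the proof. ∎

## References

[1] H. Rangwani, S. Ramasubramanian, S. Takemori, T. Kato, Y. Umeda, R. V. Babu. Cost-sensitive self-training for optimizing non-decomposable metrics. NeurIPS, 2022.

[2] C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. ICLR, 2021.

[3] K. Sohn et al. FixMatch: Simplifying semi-supervised learning with consistency and confidence. NeurIPS, 2020.

[4] H. Narasimhan, A. K. Menon. Training over-parameterized models with non-decomposable objectives. NeurIPS, 2021. (Source of the gain-matrix formulation used in [1] and Sec. 2.1.)

[5] S. Frei, D. Zou, Z. Chen, Q. Gu. Self-training converts weak learners to strong learners in mixture models. AISTATS, 2022.

[6] Y. Chen, C. Wei, A. Kumar, T. Ma. Self-training avoids using spurious features under domain shift. NeurIPS, 2020.

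[7] A. Kumar, T. Ma, P. Liang. Understanding self-training for gradual domain adaptation. ICML, 2020.

[8] A. Cañete, M. Miranda Jr., D. Vittone. Some isoperimetric problems in planes with density. J. Geom. Anal., 2010.

[9] J. Berry, M. Dannenberg, J. Liang, Y. Zeng. The isoperimetric problem in the plane with the sum of two Gaussian densities. arXiv:1604.00592.

[10] L. Liehr. Cheeger's isoperimetric problem for Gaussian mixtures. arXiv:2602.14724.

[11] E. Dobriban, H. Hassani, D. Hong, A. Robey. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.

[12] D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. Invent. Math., 1996.

[13] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[14] E. Milman, J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. Ann. of Math., 2022.

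[15] B. Merriman, J. Bence, S. Osher. Motion of multiple junctions: a level set approach. J. Comput. Phys., 1994.

[16] M. Jacobs, E. Merkurjev, S. Esedoḡlu. Auction dynamics: a volume constrained MBO scheme. J. Comput. Phys., 2018.

[17] L. Caffarelli. A Harnack inequality approach to the regularity of free boundaries. Part II: Flat free boundaries are Lipschitz. Comm. Pure Appl. Math., 1989.

[18] M. Hairer, J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

[19] T. Cai, R. Gao, J. D. Lee, Q. Lei. A theory of label propagation for subpopulation shift. ICML, 2021.
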